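\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{aspt}{Assumption}[section]

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\Et}{\widetilde{\mathcal{E}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Contrastive learning without inductive bias: near-optimal rates for manifold data in any ambient dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
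Contrastive learning trains an encoder to agree on random views of the same data point. Its finite-sample guarantees usually restrict the class of encoders, because an unrestricted encoder is expected to memorize which training point a view came from. We determine when such a restriction is needed for manifold data, with views produced by a random symmetry and Gaussian noise of level $\sigma$. Let $m$ be the dimension of the manifold modulo the symmetries. We prove that every minimizer of the empirical spectral contrastive loss, over all square-integrable encoders, recovers the leading invariant eigenfunctions of a weighted Laplacian with $L^2$ error $\Ot(\sigma^2+1/(n\sigma^m)+n^{-1/2})$. The bound does not involve the ambient dimension, even when the noise is much longer than the diameter of the manifold. For $m\ge2$, the best $\sigma$ gives $\Ot(n^{-2/(m+2)})$. We show that this is the minimax rate over Lipschitz densities, so no inductive bias can improve it by more than logarithmic factors. For $\sigma$ slightly below $n^{-1/m}$, the empirical spectrum collapses. The result also improves the known $L^2$ rates for eigenvectors of graph Laplacians.
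\end{abstract}

\section{Introduction}
Contrastive learning builds features from unlabeled data. Each data point is randomly augmented into \emph{views}. An encoder is trained to give similar outputs on two views of one point, and dissimilar outputs on views of independent points \cite{simclr}. The features are then reused for other tasks, often through a linear probe.

A standard mathematical model is the spectral contrastive loss of \cite{hwgm}. For an encoder $F:\R^D\to\R^k$ it reads
\begin{equation}\label{eq:loss}
\mathcal{L}(F)=-2\,\E\ip{F(Z)}{F(Z^+)}+\E\big[\ip{F(Z)}{F(Z^-)}^2\big].
\end{equation}
Here $Z,Z^+$ are conditionally independent views of one data point, and $Z^-$ is a view of an independent data point. In this paper the data lie on a $d$-dimensional manifold $\M\subset\R^D$, and a view of $X$ is
\[
Z=gX+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_D),
\]
where $g$ is uniform on a compact group $G$ of symmetries of $\M$. The group may be trivial.

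\subsection{Empirical contrastive loss and memorization}
A learner has only $n$ samples $X_1,\dots,X_n$. It minimizes the empirical loss $\mathcal L_n$, which is \eqref{eq:loss} with the data points drawn uniformly from the sample. A sufficiently rich encoder might do this by recognizing individual training points, and it would then learn nothing about new ones.

This concern has shaped the theory. HaoChen et al.\ \cite{hwgm} observe that different training points rarely share a view, and they base their finite-sample bounds on the complexity of a class of encoders. Saunshi et al.\ \cite{saunshi} prove that guarantees which ignore this class are vacuous when views do not overlap, and argue that inductive bias is essential. Zhai et al.\ \cite{zhai} obtain bounds without a class. Their bounds depend on an ``augmentation complexity'', which can be exponential in the dimension of the data. These works leave the following problem open.
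\begin{quote}
For high-dimensional data with low-dimensional structure, how many samples does the unrestricted minimizer need in order to generalize? How much accuracy does it lose against the best possible inductive bias?
\end{quote}

\subsection{Generalization at full capacity}
We answer both questions, up to logarithmic factors, in the model above. Let $K_i$ be the density on $\R^D$ of a view of $X_i$. For $v\in\R^n$, define
\begin{equation}\label{eq:defs}
w_i=\frac{K_i}{\sum_l K_l},\qquad Av=\sum_i v_iw_i,\qquad
W_{ij}=\int_{\R^D}K_iw_j,\qquad L_n=\frac{1-W}{\sigma^2}.
\end{equation}
The matrix $W$ is symmetric and its rows sum to one. The unrestricted minimizers of $\mathcal L_n$ are the rotations of $(Av_1,\dots,Av_k)$, where $v_1,\dots,v_k$ are the lowest eigenvectors of $L_n$.

Let $P$ be the law of the data and $p$ its density on $\M$. The population object is the weighted Laplacian
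\[
Lf=-p^{-1}\dv(p\nabla f).
\]
On $G$-invariant functions it has eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ and eigenfunctions $\phi_j$, orthonormal in $L^2(P)$. Write $\Phi=(\phi_1,\dots,\phi_k)$ and $m=d-\dim G$.

\begin{theorem}[Informal]
Let $p$ be Lipschitz and bounded below, and fix $k\geq2$ with $\lambda_k<\lambda_{k+1}$. Suppose that $\sigma$ and $1/(n\sigma^m)$ are polylogarithmically small. With high probability, every minimizer $F$ of $\mathcal L_n$ satisfies
\[
\min_{Q\in O(k)}\|F-Q\Phi\|_{L^2(P)}=\Ot\Big(\sigma^2+\frac1{n\sigma^m}+\frac1{\sqrt n}\Big),
\]
uniformly in $D$. For $m\ge2$ and $\sigma=n^{-1/(m+2)}$, this is $\Ot(n^{-2/(m+2)})$. No estimator has worst-case error $o(n^{-2/(m+2)})$, even if it knows $\M$.
\end{theorem}

The noise has length about $\sigma\sqrt D$, so the encoder may be trained only on inputs far from $\M$. This does no harm, because the normal part of the noise changes $W$ only at second order. Note also that $n\sigma^m$ is the number of neighbors of a data point. The error contains its inverse, whereas a direct concentration argument would give its inverse square root.

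\subsection{Literature review}
The spectral description of population minimizers is developed in \cite{hwgm,balestriero,johnson}. In particular, \cite{johnson} shows that the leading eigenfunctions are an optimal basis for linear probes. Finite-sample analyses mostly work within a restricted class or a kernel space \cite{hwgm,haochenma,cabannes}. The overlap of views on a finite sample is studied through graph connectivity in \cite{chaos}.

The closest work on contrastive learning is \cite{zhai}, which analyzes the same unrestricted estimator. Its error terms have order $\kappa_{\rm aug}^2/\sqrt n$, where the augmentation complexity $\kappa_{\rm aug}^2$ is at least the trace of the positive-pair operator. In our model this trace is roughly $\sigma^{-m}$ and the relevant eigenvalue gaps have order $\sigma^2$. Such a bound therefore resolves the eigenfunctions only when $n\gg\sigma^{-2m-4}$. We need $n\gg\sigma^{-m}$.

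When $G$ is trivial, our result belongs to the literature on spectral convergence of graph Laplacians, where the limiting operator depends on the normalization. For Lipschitz densities, \cite{gghs} proves eigenvalue error $\Ot(n^{-1/(2d)})$. For smoother densities, the eigenvector error is $\Ot(n^{-1/(d+4)})$ in \cite{calder} and $\Ot(n^{-2/(d+6)})$ in \cite{chengwu}. It is $\Ot(n^{-2/(d+4)})$ in \cite{wahl}, for the uniform density, and in \cite{gtlv}, where this rate is shown to be minimax for the $H^1$ norm. Homogenization gives $\Ot(n^{-1/d})$ in Euclidean domains \cite{av}. See \cite{sw} for higher-order perturbation expansions of kernel matrices. On a known manifold and for densities of smoothness $s\ge2$, plug-in estimators attain the minimax $L^2$ rate $n^{-(s+1)/(2s+d)}$ when $d\geq 3$ \cite{cd}. Our rate corresponds to $s=1$, and the manifold is unknown. The gain from symmetries in graph Laplacians is studied in \cite{rosen,vigder}.

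Our proof borrows several ideas. Lyu et al.\ \cite{lyu} show that a Gaussian Nadaraya--Watson average of manifold data discards normal noise, with an error independent of $D$, and they relate the result to a manifold kernel density estimator. The first half of Lemma \ref{lem:weights} adapts their argument, and the second half adds a cancellation that we need. Bi-stochastic kernels of the form \eqref{eq:defs} appear in \cite{ch}. Comparing discrete and continuous energies through interpolation maps follows \cite{bik,gghs}. The identities \eqref{eq:tw1} and \eqref{eq:tw2} are versions of Tweedie's formulas \cite{efron}. The squaring of the error in Section \ref{sec:main} is familiar from finite elements \cite{strang}.

\subsection{Our contribution}
\begin{enumerate}
\item We show that the unrestricted minimizer generalizes once $n\sigma^m$ exceeds a power of $\log n$, for every $D$. Its spectrum collapses when $n\sigma^m\le(\log n)^{-m}$.
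\item We prove upper and lower bounds that match up to logarithms for $m\ge2$. Thus inductive bias cannot improve the exponent in this model.
\item We give a guarantee for linear probes that needs no spectral gap and holds for all output dimensions $k\le n$ at once.
\item For trivial $G$ and $d\ge3$, the rate $n^{-2/(d+2)}$ is faster than all the graph Laplacian rates above, although we assume only a Lipschitz density.
\end{enumerate}
The results concern global minimizers of a loss that is averaged exactly over the augmentation. They do not address training dynamics or other augmentations such as cropping. We do not claim optimality for $m=1$ or for smoother densities.

\subsection{Notation and convention}
Constants $c,C,n_0$ may depend on the Riemannian manifold $\M$, the action of $G$, and the bound $\Lambda$ in Assumption \ref{aspt}. They never depend on $n$, $\sigma$, $D$ or the embedding. We write $a\lesssim b$ or $a=\Ot(b)$ if $|a|\le(\log n)^Cb$ for $n\ge n_0$. Put
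\[
\delta=\sigma+(n\sigma^m)^{-1/2},\qquad \eps=\sigma^2+(n\sigma^m)^{-1}+n^{-1/2}.
\]
Except in the two lower bounds, we assume
\begin{equation}\label{eq:regime}
n\ge n_0,\qquad \bar\eps:=(\log n)^{C_0}\eps\le1,
\end{equation}
where $C_0$ is a large constant, chosen last. Then $\sigma\ge1/n$ and $\delta^2/2\le\eps\le2\delta$, and every quantity that is $\Ot(\delta)$ may be assumed small.

The geodesic distance is $\rho$, and $T_x,N_x$ are the tangent and normal spaces at $x$. Integrals over $\M$ use the volume measure, and $dg$ is the Haar probability measure. We write $\|\cdot\|_P$ for the norm of $L^2(P)$ and set $B(f,h)=\int(fh+\ip{\nabla f}{\nabla h})p$. On $\R^n$ we use
\[
\|v\|_n^2=\frac1n\sum_iv_i^2,\qquad
\En(v)=\ip{v}{L_nv}_n=\frac1{2n\sigma^2}\sum_{i,j}W_{ij}(v_i-v_j)^2,\qquad
\|v\|_*^2=\|v\|_n^2+\En(v).
\]
Adjoints are taken with respect to $\ip\cdot\cdot_n$. A quadratic form and its bilinear form share a symbol.

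\section{Method and analysis}
\subsection{Derivation of the minimizer}
\begin{aspt}\label{aspt}
The manifold and the data satisfy the following.
\begin{enumerate}
\item $\M$ is a smooth, compact, connected Riemannian manifold of dimension $d$ without boundary. A compact Lie group $G$ acts on it smoothly, freely and isometrically, and $m=d-\dim G\ge1$.
\item $\M$ is isometrically embedded in $\R^D$ as a $C^2$ submanifold. Its second fundamental form has norm at most $\Lambda$, and $\rho(x,y)\le\Lambda|x-y|$.
\item $X_1,\dots,X_n$ are i.i.d.\ from $P$. The density $p$ is $G$-invariant and $\Lambda$-Lipschitz, with $\Lambda^{-1}\le p\le\Lambda$.
\end{enumerate}
\end{aspt}
Both bounds in the second item follow from a lower bound on the reach. Let $\hat\lambda_1\le\dots\le\hat\lambda_n$ be the eigenvalues of $L_n$. An \emph{eigenbasis} is a corresponding sequence of eigenvectors $v_1,\dots,v_n$, orthonormal for $\ip\cdot\cdot_n$.

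\begin{pro}\label{pro:min}
Let $k\le n$. Almost surely, the minimizers of $\mathcal L_n$ over all encoders that are square-integrable for the law of a view are, up to null sets, the maps $Q(Av_1,\dots,Av_k)$, where $Q\in O(k)$ and $(v_j)$ is an eigenbasis.
\end{pro}
This is the Eckart--Young argument of \cite{hwgm}, which we repeat in Section \ref{sec:main}. Each minimizer has a unique continuous version, and we use it to evaluate the encoder on $\M$.

\subsection{Ambient noise as manifold noise}
We compare \eqref{eq:defs} with an intrinsic construction, used only in the analysis. Fix a smooth nondecreasing function $\chi$ that equals the identity near $0$ and is constant beyond a quarter of the squared injectivity radius. Then $\Theta=\chi(\rho^2/2)$ is smooth on $\M\times\M$, and $\Theta\ge c\rho^2$. For $x,y\in\M$, set
\[
\kappa(y,x)=(2\pi\sigma^2)^{-d/2}e^{-\Theta(y,x)/\sigma^2},\qquad
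\kappa_i(y)=\int_G\kappa(y,gX_i)\,dg,\qquad q=\frac1n\sum_i\kappa_i,
\]
\[
\pi_i=\frac{\kappa_i}{nq},\qquad Iv=\sum_iv_i\pi_i,\qquad
\Et(v)=\sigma^{-2}\int\big(I(v^2)-(Iv)^2\big)q .
\]
Thus $q$ is a kernel density estimator (KDE), and both $q$ and $Iv$ are invariant. For a fresh point $X\sim P$ and noise $\xi$, let $Y=\exp_X(\sigma\xi_T)$, where $\xi_T$ is the projection of $\xi$ onto $T_X$.

\begin{pro}\label{pro:amb}
Fix a sample for which $q\ge1/(2\Lambda)$ on $\M$. For all $v\in\R^n$,
\begin{gather}
|\En(v)-\Et(v)|\lesssim\sigma^2\|v\|_*^2,\label{eq:forms}\\
\|Av-Iv\|_P+\big(\E|Av(X+\sigma\xi)-Iv(Y)|^2\big)^{1/2}\lesssim\sigma^2\|v\|_* .\label{eq:ext}
\end{gather}
\end{pro}
We prove this in Section \ref{sec:amb}. The ambient space plays no further role in the upper bound.

\subsection{The contrastive graph as a KDE plug-in}
The KDE has pointwise error $\delta$, but its error against functions with one derivative is only $\eps$.

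\begin{pro}\label{pro:kde}
With probability at least $1-n^{-2}$,
\begin{gather}
\|q-p\|_\infty+\sigma\|\nabla q\|_\infty\lesssim\delta,\label{eq:K1}\\
\Big|\int h\,(q-p)\Big|\lesssim\eps\|h\|_{W^{1,1}}\quad\text{for all }h\in W^{1,1}(\M).\label{eq:K2}
\end{gather}
\end{pro}
The proof is in Section \ref{sec:kde}. The next statement is deterministic and is the main step. Its proof shows that, on functions in $H^2$, the graph energy equals the plug-in energy $\int|\nabla f|^2q$ up to $\Ot(\delta^2)$.

\begin{pro}\label{pro:cons}
Suppose that \eqref{eq:K1} and \eqref{eq:K2} hold. For all $v\in\R^n$,
\begin{equation}\label{eq:Ca}
\|Iv\|_{H^1}\lesssim\|v\|_*,\qquad \big|\|Iv\|_P^2-\|v\|_n^2\big|\lesssim\eps\|v\|_*^2 .
\end{equation}
For each invariant $f\in H^2(\M)$ there is a vector $Rf\in\R^n$ such that, for all $v$,
\begin{align}
\|IRf-f\|_P&\lesssim\sigma\delta\,\|f\|_{H^2},\label{eq:Cb}\\
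|\ip{Rf}{v}_*-B(f,Iv)|&\lesssim\delta\,\|f\|_{H^2}\|v\|_*,\label{eq:Cc}\\
\big|\|Rf\|_*^2-B(f,f)\big|&\lesssim\eps\,\|f\|_{H^2}^2.\label{eq:Cd}
\end{align}
\end{pro}
The proof is in Section \ref{sec:cons}.

\subsection{Conclusion}
These propositions give the formal version of the main result.

\begin{theorem}\label{thm:main}
Under Assumption \ref{aspt} and \eqref{eq:regime}, the following hold with probability at least $1-n^{-2}$, simultaneously for all $k\le n$ and all minimizers $F:\R^D\to\R^k$ of $\mathcal L_n$.
\begin{enumerate}
\item[(i)] For all $j\le n$, $\ |(1+\hat\lambda_j)^{-1}-(1+\lambda_j)^{-1}|\le\bar\eps$.
\item[(ii)] For every invariant $f\in H^2(\M)$,
\[
\min_{\beta\in\R^k}\|f-\ip\beta F\|_P\le\Big(\frac1{1+\lambda_{k+1}}+\bar\eps\Big)\|f+Lf\|_P .
\]
\item[(iii)] Suppose that $\lambda_{k+1}-\lambda_k\ge\gamma>0$. There is a constant $C_{k,\gamma}$ such that, if $\bar\eps\le1/C_{k,\gamma}$, then for some $Q\in O(k)$,
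\[
\|F-Q\Phi\|_P+\big(\E|F(X+\sigma\xi)-Q\Phi(Y)|^2\big)^{1/2}\le C_{k,\gamma}\,\bar\eps .
\]
\end{enumerate}
\end{theorem}
No choice of $k$ features can improve the factor $1/(1+\lambda_{k+1})$ in (ii), because some nonzero $f$ in the span of $\phi_1,\dots,\phi_{k+1}$ is orthogonal to them. The learned features are therefore within $\bar\eps$ of the best possible. The next two results show that the rate and the range of $\sigma$ are sharp up to logarithms.

\begin{theorem}\label{thm:lower}
Fix $\M$, $G$ and $k\ge2$. Let $\mathcal P$ consist of the densities in Assumption \ref{aspt} with $\lambda_{k+1}-\lambda_k\ge\gamma>0$. Suppose that the uniform density $p_0$ satisfies $\Lambda^{-1}<p_0<\Lambda$ and $\lambda_{k+1}(p_0)-\lambda_k(p_0)>\gamma$. There is $c>0$ such that, for large $n$, every estimator $\widehat F$ satisfies
\[
\sup_{p\in\mathcal P}\ \mathbb P_p\Big(\min_{Q\in O(k)}\|\widehat F-Q\Phi_p\|_P\ge c\,n^{-2/(m+2)}\Big)\ge\frac12 .
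\]
\end{theorem}

\begin{pro}\label{pro:collapse}
Under Assumption \ref{aspt}, let $\sigma\le n^{-1/m}/\log n$. With probability tending to one, $\hat\lambda_j\le1/n$ for all $j\le n/2$.
\end{pro}
In this last regime the indicators of single training points have almost no energy, which is the memorization discussed in the introduction.

\section{Proofs of the theoretical results}
Let $\ell=C_1\sqrt{\log n}$. A quantity is \emph{negligible}, written $\negl$, if it is $O(n^{-K})$ with $K$ as large as we wish once the constant $C_1$ is large. Since $\sigma\ge1/n$, it stays negligible after multiplication by fixed powers of $n$ or $1/\sigma$.

Let $\mu$ be the product of the uniform law on $\{1,\dots,n\}$ and $dg$. Write $\K h(y)=\int\kappa(y,x)h(x)\,dx$ and $U(y,x)=-\nabla_y\Theta(y,x)$. Then
\begin{equation}\label{eq:U}
\nabla_y\kappa=\sigma^{-2}U\kappa,\qquad |U|\le C\rho,\qquad \nabla_yU=-\mathrm{Id}+O(\rho^2),
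\end{equation}
and $U(y,x)=\exp_y^{-1}x$ near the diagonal. If $\rho(x,y)>\sigma\ell$, then $\kappa(y,x)$ is negligible. If $x=\exp_yz$ with $|z|\le\sigma\ell$, then $\kappa(y,x)$ is the $\mathcal N(0,\sigma^2I_d)$ density at $z$, and the volume element is $(1+O(|z|^2))\,dz$. In particular, $\K1=1+\Ot(\sigma^2)$.

\subsection{Normal noise cancels to second order}\label{sec:amb}
\begin{lemma}\label{lem:gauss}
Let $N$ be an orthogonal projection of $\R^D$, and let $x\in\M$, $0<r\le1$ and $t\ge C$. Except with probability $Cr^{-d}e^{-t^2/2}$,
\[
|\ip{\xi}{N(x'-x)}|\le t\big(|N(x'-x)|+3r\big)\quad\text{for all }x'\in\M .
\]
\end{lemma}
\begin{proof}
Take an $r$-net of $\M$ with at most $Cr^{-d}$ points. At a net point $x''$, we have $|\ip\xi{N(x''-x)}|\le t|N(x''-x)|$ except with probability $2e^{-t^2/2}$. On the ball of radius $r$ around $x''$, consider the Gaussian process $x'\mapsto\ip\xi{N(x'-x'')}$. Its canonical distance is at most $\rho$, and the ball is covered by $C(r/s)^d$ balls of radius $s\le r$. By Dudley's inequality, the supremum of its absolute value has mean at most $Cr$. By Gaussian concentration, this supremum is at most $Cr+tr\le2tr$ except with probability $e^{-t^2/2}$. Add the two bounds and take a union over the net.
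\end{proof}

\begin{lemma}\label{lem:weights}
Suppose that $q\ge1/(2\Lambda)$. For each $x\in\M$ there is a set $\mathcal Z_x\subset N_x$ that contains $0$, whose complement has negligible standard Gaussian measure, and that has the following property. For $s\in T_x$ with $|s|\le\ell$, for $y=\exp_x(\sigma s)$ and for all $j$,
\begin{align}
w_j(x+\sigma s+\sigma\zeta)&=(1+\Ot(\sigma))\,\pi_j(y)+\negl\qquad(\zeta\in\mathcal Z_x),\label{eq:w1}\\
\E_\zeta\, w_j(x+\sigma s+\sigma\zeta)&=(1+\Ot(\sigma^2))\,\pi_j(y)+\negl,\label{eq:w2}
\end{align}
where $\E_\zeta$ averages over a standard Gaussian vector in $N_x$.
\end{lemma}
\begin{proof}
For $x'\in\M$, write $x'-x=\sigma(a+b)$ with $a\in T_x$ and $b\in N_x$. Let
\[
\mathcal Z_x=\{\zeta\in N_x:\ |\ip\zeta b|\le\ell(|b|+3\sigma)\text{ for all }x'\in\M\}.
\]
This set is symmetric. Its complement is negligible by Lemma \ref{lem:gauss} with $r=\sigma^2$ and $t=\ell$. Fix $\zeta\in\mathcal Z_x$ and put
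\[
\alpha(x')=\ip sa+\ip\zeta b-\tfrac12|a+b|^2,\qquad
\tilde\alpha(x')=\tfrac12|s|^2-\Theta(y,x')/\sigma^2 .
\]
Let $\nu$ and $\tilde\nu$ be the probability measures proportional to $e^{\alpha(gX_i)}d\mu(i,g)$ and $e^{\tilde\alpha(gX_i)}d\mu(i,g)$. Factors that do not depend on $x'$, including $e^{-|\zeta|^2/2}$, cancel in the normalization. Hence $w_j(x+\sigma s+\sigma\zeta)$ and $\pi_j(y)$ are the masses of $\{j\}\times G$ under $\nu$ and $\tilde\nu$.

\textbf{Step 1: far points.} Call $x'$ far if $\rho(x,x')>C_2\sigma\ell$, where $C_2$ is a large constant, and near otherwise. For a far point, $t=|a+b|\ge C_2\ell/\Lambda\ge6\ell$. Therefore
\[
\alpha\le2\ell t+3\ell\sigma-t^2/2\le-\ell^2,\qquad
\tilde\alpha\le\ell^2/2-c(C_2-1)^2\ell^2\le-\ell^2 .
\]

\textbf{Step 2: near points.} Let $x(t)$ be a unit-speed geodesic from $x$. Its acceleration in $\R^D$ is normal to $\M$ and has length at most $\Lambda$. The parallel transport $e(t)$ of a unit vector $e\in T_x$ satisfies $|e(t)-e|\le\Lambda t$. So $|\ip{\ddot x(t)}e|=|\ip{\ddot x(t)}{e-e(t)}|\le\Lambda^2t$. Integrating twice shows that a near point $x'=\exp_x(\sigma u)$ has $a=u+\Ot(\sigma^2)$ and $b=\Ot(\sigma)$.

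In normal coordinates $z$ at $x$, the metric is $\mathrm{Id}+O(|z|^2)$. Thus $\Theta(y,x')/\sigma^2=\frac12|u-s|^2+\Ot(\sigma^2)$. It follows that
\[
\alpha-\tilde\alpha=\ip\zeta b+\Ot(\sigma^2),\qquad \ip\zeta b=\Ot(\sigma).
\]

\textbf{Step 3: normalization.} We have $\int e^{\tilde\alpha}d\mu\ge(2\pi\sigma^2)^{d/2}q(y)\ge c\sigma^d$. By Steps 1 and 2, far points have negligible mass under both measures, and at near points
\[
\frac{d\nu}{d\tilde\nu}=1+\ip{\zeta}{b-\bar b}+\Ot(\sigma^2).
\]
Here $\bar b$ is the mean of $b$ under $\tilde\nu$ conditioned on near points, and it does not depend on $\zeta$. Integrating over the near part of $\{j\}\times G$ gives \eqref{eq:w1}. The term linear in $\zeta$ has Gaussian integral zero over the symmetric set $\mathcal Z_x$, and $0\le w_j\le1$ outside this set. This gives \eqref{eq:w2}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:amb}]
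We have $W_{ij}=\E\,w_j(gX_i+\sigma\xi)$. The event that the tangential part $s$ of $\xi$ has length above $\ell$ is negligible. Apply \eqref{eq:w2} at $x=gX_i$, change variables to $y=\exp_x(\sigma s)$, and integrate over $g$. This gives
\[
W_{ij}=(1+\Ot(\sigma^2))\widetilde W_{ij}+\negl,\qquad
\widetilde W_{ij}=\int\kappa_i\pi_j=n\int\pi_i\pi_jq .
\]
Since $\Et(v)=(2n\sigma^2)^{-1}\sum_{i,j}\widetilde W_{ij}(v_i-v_j)^2$, we obtain $|\En(v)-\Et(v)|\lesssim\sigma^2(\Et(v)+\|v\|_n^2)$. This implies $\Et(v)\le C\|v\|_*^2$, and then \eqref{eq:forms}.

Both families of weights sum to one. So for $z=x+\sigma s+\sigma\zeta$ as in \eqref{eq:w1},
\[
|Av(z)-Iv(y)|=\Big|\sum_j(w_j(z)-\pi_j(y))(v_j-Iv(y))\Big|
\lesssim\sigma\big(I(v^2)(y)-Iv(y)^2\big)^{1/2}+\negl\cdot\|v\|_n .
\]
The right side has $L^2(\M)$ norm $\Ot(\sigma^2)\|v\|_*$ as a function of $y$. Taking $s=\zeta=0$ bounds the first term of \eqref{eq:ext}.

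For the second term, the geodesic flow preserves the measure on $T\M$ given by the volume and the standard Gaussian in each fiber. Hence $Y$ has density at most $\Lambda$, and the same bound applies. On the negligible event where \eqref{eq:w1} is unavailable, use $|Av|,|Iv|\le\sqrt n\|v\|_n$.
\end{proof}

\subsection{Concentration of the KDE}\label{sec:kde}
\begin{proof}[Proof of Proposition \ref{pro:kde}]
By invariance of $P$, we have $\E q=\K p$.

\textbf{Step 1: bias.} In normal coordinates $z$ at $y$, the density $p$ times the volume element is $p(y)+O(|z|)$, and $U=z$ is odd. Hence $\K p-p=\Ot(\sigma)$ and $\sigma\nabla\K p=\sigma^{-1}\int U\kappa p=\Ot(\sigma)$. By the symmetry of $\kappa$,
\[
\int h(\K p-p)=\int hp\,(\K1-1)-\frac12\iint\kappa(y,x)\,(h(x)-h(y))\,(p(x)-p(y)).
\]
Cover $\M$ by boundedly overlapping balls of radius $2\sigma\ell$, so that each pair at distance at most $\sigma\ell$ lies in one of them. On such a ball $V$, the Poincar\'e inequality gives $\iint_{V\times V}|h(x)-h(y)|\lesssim\sigma^{d+1}\int_V|\nabla h|$. Also $\kappa\,|p(x)-p(y)|\lesssim\sigma^{1-d}$ there, and the other pairs are negligible. Thus the display is $\Ot(\sigma^2)\|h\|_{W^{1,1}}$.

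\textbf{Step 2: pointwise fluctuation.} The action is free, so by compactness the orbit maps $g\mapsto gx$ are uniformly bi-Lipschitz. Therefore $H_r(x)=\int_G\mathbf 1\{\rho(gx,y)\le r\}\,dg$ is at most $Cr^{d-m}$. Its mean under $P$ is at most $Cr^d$. We record that
\begin{equation}\label{eq:H}
\|H_r\|_\infty\le Cr^{d-m},\qquad\|H_r\|_P\le Cr^{d-m/2}.
\end{equation}
Now $\kappa_i(y)+\sigma|\nabla\kappa_i(y)|\lesssim\sigma^{-d}H_{\sigma\ell}(X_i)+\negl$. These summands have size $\Ot(\sigma^{-m})$ and variance $\Ot(\sigma^{-m})$. Put $e=q-\K p$. Bernstein's inequality gives $|e(y)|+\sigma|\nabla e(y)|\lesssim(n\sigma^m)^{-1/2}$ except with negligible probability. Since $\|e\|_{C^2}\le n^C$, a union bound over a net of polynomial size makes this uniform in $y$. With Step 1, this proves \eqref{eq:K1}.

\textbf{Step 3: weak fluctuation.} The average $\bar e$ of $e$ over $\M$ is $\Ot(\sigma^2)$, because $\K1=1+\Ot(\sigma^2)$. Solve $-\Delta\psi=e-\bar e$. Then $\int he=\bar e\int h+\int\ip{\nabla h}{\nabla\psi}$, so it suffices to prove $\|\nabla\psi\|_\infty\lesssim\eps$.

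The Green function of $\M$ satisfies $|\nabla_y\Gamma(y,x)|\le C\rho(x,y)^{1-d}$. See \cite[Theorem 4.13]{aubin}; for $d=1$ the bound is elementary. We can write $\nabla\psi(y)$ as the centered average of the independent vectors $\int_G\Psi_y(gX_i)\,dg$, where
\[
\Psi_y(x')=\int\nabla_y\Gamma(y,x)\,\kappa(x,x')\,dx,\qquad
|\Psi_y(x')|\lesssim(\sigma+\rho(x',y))^{1-d}.
\]
To check this bound, note that only $\rho(x,x')\le\sigma\ell$ matters. If $\rho(x',y)\ge2\sigma\ell$, use $\rho(x,y)\ge\rho(x',y)/2$. Otherwise, integrate $\sigma^{-d}\rho(x,y)^{1-d}$ over the ball of radius $3\sigma\ell$ around $y$.

It follows that each summand is $\Ot(\sum_rr^{1-d}H_r(X_i))$, where $r$ runs over the $O(\log n)$ dyadic scales between $\sigma$ and a constant. By \eqref{eq:H}, it has size $\Ot(\sigma^{1-m})$ and standard deviation $\Ot(\sigma^{1-m/2}+1)$. Except with negligible probability, Bernstein's inequality gives
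\[
|\nabla\psi(y)|\lesssim\frac{\sigma^{1-m/2}+1}{\sqrt n}+\frac{\sigma^{1-m}}n\lesssim\sigma\delta+n^{-1/2}\lesssim\eps .
\]
The Schauder estimate $\|\nabla^2\psi\|_\infty\le C\|e\|_{C^1}\le n^C$ and another net make this uniform in $y$. With Step 1, this proves \eqref{eq:K2}.
\end{proof}

\subsection{The graph energy is close to the KDE energy}\label{sec:cons}
Throughout this section, \eqref{eq:K1} and \eqref{eq:K2} hold. In particular, $1/(2\Lambda)\le q\le2\Lambda$. For $y\in\M$, let $\E_y$, $\Var_y$ and $\Cov_y$ refer to the law of $(i,g)$ with density $\kappa(y,gX_i)/q(y)$ relative to $\mu$. We regard $v=v_i$ and $U=U(y,gX_i)$ as random variables under this law. Then
\[
Iv(y)=\E_yv,\qquad\Et(v,v')=\sigma^{-2}\int\Cov_y(v,v')\,q .
\]
Distances above $\sigma\ell$ have negligible mass, so $\E_y|U|^2\le C\,\E_y\rho(y,gX_i)^2\lesssim\sigma^2$.

Differentiating $q$ and $Iv$ with \eqref{eq:U} gives
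\begin{equation}\label{eq:tw1}
\E_yU=\sigma^2\nabla q/q=\Ot(\sigma\delta),\qquad\nabla Iv=\sigma^{-2}\Cov_y(U,v).
\end{equation}
A second differentiation gives $\nabla^2q=q\,\E_y[\sigma^{-4}U\otimes U+\sigma^{-2}\nabla_yU]$. By \eqref{eq:U} and \eqref{eq:tw1},
\begin{equation}\label{eq:tw2}
\sigma^{-2}q\Cov_y(U,U)=q\,\mathrm{Id}+\sigma^2\nabla^2q+\Ot(\delta^2).
\end{equation}
The first-order fluctuation of the local covariance is thus an exact derivative. We will remove it by integrating by parts.

\begin{lemma}\label{lem:R}
For invariant $f\in H^2(\M)$, there is $Rf\in\R^n$ such that the remainder $r=(Rf)_i-f(y)-\ip{\nabla f(y)}U$ satisfies
\[
\int\E_y[r^2]\,q\lesssim\sigma^4\|f\|_{H^2}^2 .
\]
\end{lemma}
\begin{proof}
For $x\in\M$, let $V_x$ be the ball of radius $\sigma\ell$, with normal coordinates $z$ centered at $x$. Let $a(x)$ and $b(x)$ be the Lebesgue averages over this coordinate ball of $f$ and of its coordinate gradient $\partial f$. The function $a$ is invariant, so we may set $(Rf)_i=a(X_i)=a(gX_i)$. Two applications of the Poincar\'e inequality give
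\[
\|f-a-b\cdot z\|_{L^2(V_x)}+\sigma\ell\,\|\partial f-b\|_{L^2(V_x)}\le C(\sigma\ell)^2\|f\|_{H^2(V_x)} .
\]
At the point $y$ with coordinates $z$, the vector $U(y,x)$ has coordinates $-z$. So for $x=gX_i$,
\[
r=-(f-a-b\cdot z)+z\cdot(\partial f-b),\qquad
\int_{V_x}\kappa(y,x)\,r^2\,dy\lesssim\sigma^{4-d}\|f\|_{H^2(V_x)}^2 .
\]
The integral outside $V_x$ is $\negl\cdot\|f\|_{H^1}^2$, since $a^2\le C\sigma^{-d}\|f\|_{L^2}^2$.

Because $q\le2\Lambda$, the $\mu$-probability that $gX_i$ lies in a given ball of radius $\sigma$ is at most $C\sigma^d$. By covering, $\mu(y\in V_{gX_i})\lesssim\sigma^d$ for each $y$. Integrating the last display against $\mu$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:cons}]
By \eqref{eq:forms} and polarization, replacing $\En(v,v')$ by $\Et(v,v')$ costs $\Ot(\sigma^2)\|v\|_*\|v'\|_*$.

\textbf{Step 1: interpolation.} By \eqref{eq:tw1} and Cauchy--Schwarz, $|\nabla Iv|^2\lesssim\sigma^{-2}\Var_y(v)$. Moreover,
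\[
\int(Iv)^2q=\frac1n\sum_iv_i^2\,\K1(X_i)-\sigma^2\Et(v)=\|v\|_n^2+\Ot(\sigma^2)\|v\|_*^2 .
\]
Hence $\|Iv\|_{H^1}\lesssim\|v\|_*$. Applying \eqref{eq:K2} to $h=(Iv)^2$ completes the proof of \eqref{eq:Ca}.

\textbf{Step 2: first-order estimates.} Normalize $\|f\|_{H^2}=1$ and put $J=\ip{\nabla f(y)}U$, so that $Rf=f(y)+J+r$. Then $IRf-f=\ip{\nabla f}{\E_yU}+\E_yr$, and \eqref{eq:Cb} follows from \eqref{eq:tw1} and Lemma \ref{lem:R}. The same decomposition gives $\Et(Rf)\lesssim1$ and $\|Rf\|_n^2\le2\int\E_y[(Rf)^2]q\lesssim1$. So $\|Rf\|_*\lesssim1$.

By \eqref{eq:tw1}, Cauchy--Schwarz and Lemma \ref{lem:R},
\[
\Et(Rf,v)=\sigma^{-2}\int\big(\Cov_y(J,v)+\Cov_y(r,v)\big)q
=\int\ip{\nabla f}{\nabla Iv}\,q+\Ot(\sigma)\|v\|_* .
\]
Replacing $q$ by $p$ costs $\Ot(\delta)\|v\|_*$. Also, \eqref{eq:Ca} and \eqref{eq:Cb} give $\ip{Rf}v_n=\ip f{Iv}_P+\Ot(\eps)\|v\|_*$. Adding the two estimates proves \eqref{eq:Cc}.

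\textbf{Step 3: the second-order estimate.} Since $r$ and $Rf-J$ differ by a constant for fixed $y$,
\[
\Var_y(Rf)=2\Cov_y(J,Rf)-\Var_y(J)+\Var_y(r).
\]
Integrating against $\sigma^{-2}q$ and using \eqref{eq:tw1}, \eqref{eq:tw2} and Lemma \ref{lem:R}, we obtain
\begin{align*}
\Et(Rf)&=2\int\ip{\nabla f}{\nabla IRf}\,q-\int|\nabla f|^2q-\sigma^2\int\nabla^2q(\nabla f,\nabla f)+\Ot(\delta^2)\\
&=\int|\nabla f|^2q-2\int(IRf-f)\dv(q\nabla f)+\sigma^2\int\ip{\nabla q}{\dv(\nabla f\otimes\nabla f)}+\Ot(\delta^2).
\end{align*}
By \eqref{eq:K1}, $\|\dv(q\nabla f)\|_{L^2}\lesssim\delta/\sigma$. So \eqref{eq:Cb} bounds the second term by $\Ot(\delta^2)$. The third term is $\Ot(\sigma\delta)$, since $\|\dv(\nabla f\otimes\nabla f)\|_{L^1}\le C$. Therefore
\[
\Et(Rf)=\int|\nabla f|^2q+\Ot(\delta^2)=\int|\nabla f|^2p+\Ot(\eps),
\]
where the last step is \eqref{eq:K2} with $h=|\nabla f|^2$. Finally, $\|Rf\|_n^2=\|f\|_P^2+\Ot(\eps)$ by \eqref{eq:Ca} and \eqref{eq:Cb}. This proves \eqref{eq:Cd}.
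\end{proof}

\subsection{Proof of the main results}\label{sec:main}
\begin{proof}[Proof of Proposition \ref{pro:min}]
In this proof, regard $A$ as a map from $\R^n$ to $L^2(n^{-1}\sum_iK_i)$. Then $(A^*h)_i=\int hK_i$ and $A^*A=W$. Almost surely the orbits $GX_i$ are disjoint. Gaussian convolution is injective on measures, so $A$ is injective.

For an encoder $F$, let $H=\sum_{j\le k}F_j\otimes F_j$. Expanding \eqref{eq:loss} gives
\[
\mathcal L_n(F)=-2\operatorname{tr}(HAA^*)+\|H\|_{\rm HS}^2=\|H-AA^*\|_{\rm HS}^2-\|AA^*\|_{\rm HS}^2 .
\]
By the Eckart--Young theorem, the minimizing operators are exactly $H=\sum_{j\le k}Av_j\otimes Av_j$, where $(v_j)$ is an eigenbasis. Such an operator has rank $k$ and determines $F$ up to an element of $O(k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event of Proposition \ref{pro:kde}. Let $S_n=(1+L_n)^{-1}$. Let $S$ be the operator on $L^2(P)$ that equals $(1+L)^{-1}$ on invariant functions and vanishes on their orthogonal complement. Their positive eigenvalues are $\hat s_j=(1+\hat\lambda_j)^{-1}$ and $s_j=(1+\lambda_j)^{-1}$. Define $T=AS_n^{1/2}$ and $\widetilde T=IS_n^{1/2}$, as maps from $\R^n$ to $L^2(P)$. We claim that, in operator norm,
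\begin{equation}\label{eq:res}
\|T^*T-S_n\|\lesssim\eps,\qquad\|TT^*-S\|\lesssim\eps .
\end{equation}

\textbf{Step 1: proof of \eqref{eq:res}.} Note that $\|S_n^{1/2}v\|_*=\|v\|_n$. So \eqref{eq:Ca} gives $\|\widetilde T^*\widetilde T-S_n\|\lesssim\eps$, and \eqref{eq:ext} gives $\|T-\widetilde T\|\lesssim\sigma^2$. In particular, $\|T\|$ and $\|\widetilde T\|$ are at most $2$. It remains to bound $\widetilde T\widetilde T^*-S$. This operator is self-adjoint and vanishes on the complement of the invariant functions. It is therefore enough to bound its quadratic form at an invariant $h$ with $\|h\|_P=1$.

Let $f=Sh$, so that $B(f,\cdot)=\ip h\cdot_P$ on $H^1$ and $\|f\|_{H^1}\le C$. The function $-\Delta f=h-f+\ip{\nabla\log p}{\nabla f}$ has $L^2$ norm at most $C$. Elliptic regularity gives $\|f\|_{H^2}\le C$.

Let $u=S_nI^*h$. Then $\ip uv_*=\ip h{Iv}_P=B(f,Iv)$ for all $v$, and $\|u\|_*^2=\ip h{\widetilde T\widetilde T^*h}_P$. By \eqref{eq:Cc}, $\|u-Rf\|_*\lesssim\delta$. This error enters only through its square:
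\begin{align*}
\|u\|_*^2&=2\ip h{IRf}_P-\|Rf\|_*^2+\|u-Rf\|_*^2\\
&=2\ip hf_P-B(f,f)+\Ot(\eps)=\ip h{Sh}_P+\Ot(\eps).
\end{align*}
The second equality uses \eqref{eq:Cb} and \eqref{eq:Cd}. This proves \eqref{eq:res}.

\textbf{Step 2: eigenvalues.} The operators $T^*T$ and $TT^*$ have the same $n$ largest eigenvalues. Weyl's inequality, applied to both bounds in \eqref{eq:res}, gives $|\hat s_j-s_j|\lesssim\eps$. This is (i).

\textbf{Step 3: linear probes.} By Proposition \ref{pro:min}, we may take $F_j=Av_j$ for an eigenbasis $(v_j)$. Let $\Pi$ be the orthogonal projection of $\R^n$ onto the span of $v_1,\dots,v_k$. The range of $T\Pi$ is spanned by $F_1,\dots,F_k$. Moreover,
\[
\|T(1-\Pi)T^*\|=\|(1-\Pi)T^*T(1-\Pi)\|\le s_{k+1}+\Ot(\eps).
\]
With $h=f+Lf$, we have $f=Sh$. Hence $\|f-T\Pi T^*h\|_P\le(s_{k+1}+\Ot(\eps))\|h\|_P$, which is (ii).

\textbf{Step 4: eigenfunctions.} In this step constants may depend on $k$ and $\gamma$. The min--max principle gives $\lambda_{k+1}\le C$, so $s_k-s_{k+1}\ge c$. For small $\bar\eps$ and $j\le k$, it follows that $\hat s_j\ge s_{k+1}+c/2$. Since $F_j=\hat s_j^{-1/2}Tv_j$, the bounds \eqref{eq:res} give, for $i,j\le k$,
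\[
\ip{F_i}{F_j}_P=\mathbf 1\{i=j\}+\Ot(\eps),\qquad
SF_j=\hat s_j^{-1/2}T(T^*T)v_j+\Ot(\eps)=\hat s_jF_j+\Ot(\eps).
\]
On the orthogonal complement of $\phi_1,\dots,\phi_k$, the spectrum of $S$ lies in $[0,s_{k+1}]$. So the component of $F_j$ in this complement has norm $\Ot(\eps)$. Thus $F=\Xi\Phi+\Ot(\eps)$ in $L^2(P)$, for a matrix $\Xi$ with $\Xi\Xi^\top=\mathrm{Id}+\Ot(\eps)$. The orthogonal factor $Q$ in its polar decomposition satisfies $\|F-Q\Phi\|_P\lesssim\eps$.

Finally, $\|v_j\|_*\le C$. By \eqref{eq:ext}, $F_j(X+\sigma\xi)$ is within $\Ot(\sigma^2)$ of $Iv_j(Y)$ in root mean square, and $\|Iv_j-(Q\Phi)_j\|_P\lesssim\eps$. As $Y$ has density at most $\Lambda$, (iii) follows.
\end{proof}

\subsection{Analysis of the lower bounds}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Constants may now depend on $k$ and $\gamma$. A subscript $p$ marks the dependence on the density, and $V_p$ is the span of the components of $\Phi_p$.

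\textbf{Step 1: the hypotheses.} Let $\phi^0$ be the second invariant eigenfunction for $p_0$, with eigenvalue $\lambda^0$. It is smooth and not constant. The field $\nabla\phi^0$ descends to the $m$-dimensional manifold $\M/G$ and is nonzero somewhere. By the flow-box theorem, there is a coordinate cube in $\M/G$ on which this field is $\partial_1$.

Let $h=n^{-1/(m+2)}$. Place in this cube $N\asymp h^{-m}$ disjoint cubes of side $h$, with corners $z_l$. Fix a nonzero $\psi\in C_c^\infty((0,1)^m)$ and a small $a>0$; the constants below do not depend on $a$. For $\omega\in\{0,1\}^N$, define the invariant functions
\[
\theta_\omega=ah\sum_l\omega_l\,\psi\big((z-z_l)/h\big),\qquad p_\omega\propto e^{\theta_\omega}.
\]
Then $\|p_\omega-p_0\|_\infty\le Cah$ and $\|\nabla p_\omega\|_\infty\le Ca$. By min--max, the first $k+1$ eigenvalues move by $O(h)$. So $p_\omega\in\mathcal P$ for small $a$ and large $n$.

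Bounding Kullback--Leibler divergence by $\chi^2$ divergence, any two of the $n$-sample laws have divergence at most $Cna^2h^2\le Ca^2N$. By the Varshamov--Gilbert bound \cite[Lemma 2.9]{tsybakov}, at least $2^{N/8}$ vectors $\omega$ have pairwise Hamming distance at least $N/8$. We keep only these.

\textbf{Step 2: a test function.} Take two of the densities, $p=p_\omega$ and $p'=p_{\omega'}$. Put $\theta=\theta_\omega-\theta_{\omega'}$ and $\eta=\ip{\nabla\theta}{\nabla\phi^0}=\partial_1\theta$. Then
\begin{equation}\label{eq:test}
\|\nabla\theta\|_\infty\le Ca,\qquad\int\eta^2p'\ge ca^2,\qquad
\|L_{p'}\eta\|_\infty\le Cah^{-2},\qquad\Big|\int u\eta p'\Big|\le Cah\|u\|_{H^1}.
\end{equation}
The last bound holds for all $u\in H^1$, because $\int u\eta p'=-\int\theta\dv(up'\nabla\phi^0)$.

Let $\phi$ be the $L^2(p)$ projection of $\phi^0$ onto $V_p$, and let $u=\phi^0-\phi$. The function $u$ is orthogonal to $V_p$ for both $B_p$ and $L^2(p)$. The eigenvalue equation for $\phi^0$ and the bound on $\|p-p_0\|_\infty$ give
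\[
B_p(u,u)-(1+\lambda^0)\int u^2p=B_p(\phi^0,u)-(1+\lambda^0)\int\phi^0up\le Ch\|u\|_{H^1}.
\]
The left side is at least $c\|u\|_{H^1}^2$, since $u$ is invariant and $\lambda_{k+1}(p)\ge\lambda^0+\gamma$. So $\|\phi-\phi^0\|_{H^1}\le Ch$.

\textbf{Step 3: separation.} Let $s=\|\Phi_p-Q\Phi_{p'}\|_{L^2(\M)}$ for any $Q\in O(k)$. Write $\phi=\ip\beta{\Phi_p}$, where $|\beta|\le2$, and set $\phi'=\ip\beta{Q\Phi_{p'}}$. Then $\|\phi-\phi'\|_{L^2}\le2s$. Since $L_p=-\Delta-\ip{\nabla\log p}{\nabla\,\cdot}$,
\[
\ip{\nabla\theta}{\nabla\phi}=L_{p'}(\phi-\phi')+(L_{p'}\phi'-L_p\phi).
\]
Integrate this identity against $\eta p'$. By Step 2, the left side gives at least $ca^2-Ca^2h$. By self-adjointness and \eqref{eq:test}, the first term on the right gives at most $Cah^{-2}s$. The functions $L_{p'}\phi'\in V_{p'}$ and $L_p\phi\in V_p$ are bounded in $H^1$, so the second term gives at most $Cah$. For large $n$, we conclude that $s\ge cah^2$.

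The hypotheses are thus $cah^2$-separated in the pseudometric $\min_Q\|F-QF'\|_{L^2(\M)}$. Choose $a$ so that the divergences are at most $N/100$. By Fano's inequality, every estimator has error at least $cah^2/2$ under some hypothesis, with probability at least
\[
1-\frac{N/100+\log2}{(N/8)\log2}\ge\frac12 .
\]
Since $p\ge1/\Lambda$ and $h^2=n^{-2/(m+2)}$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:collapse}]
Let $r=n^{-1/m}(\log n)^{-1/4}$. Call $i$ isolated if the orbit $GX_i$ has Euclidean distance at least $r$ from every other sample orbit. A ball of radius $\Lambda r$ in $\M/G$ has probability at most $Cr^m$, and $nr^m\to0$. By Markov's inequality, at least $n/2$ indices are isolated with probability tending to one.

Apply Lemma \ref{lem:gauss} with $N=\mathrm{Id}$ and $t=r/(9\sigma)\ge(\log n)^{3/4}/9$. Except with probability $\tau=Cr^{-d}e^{-t^2/2}$, we have $2\sigma\ip\xi{x'-x}<|x'-x|^2$ for all $x'\in\M$ with $|x'-x|\ge r$. This says that $x+\sigma\xi$ is closer to $x$ than to every such $x'$. So if $i\ne j$ and one of them is isolated, choosing the nearer orbit distinguishes $K_i$ from $K_j$ with both error probabilities at most $\tau$. Hence $W_{ij}\le\int\min(K_i,K_j)\le2\tau$.

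For $v$ supported on the isolated indices, this gives
\[
\En(v)\le2n\sigma^{-2}\tau\|v\|_n^2\le Cnr^{-d-2}t^2e^{-t^2/2}\|v\|_n^2\le n^{-1}\|v\|_n^2
\]
for large $n$. The min--max principle finishes the proof.
\end{proof}

\end{document}
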